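# Minimax Rates for Private and Robust Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study alignment from Bradley–Terry preference labels that are privatized by randomized response and corrupted in Huber's model, in either order. In the offline setting we determine the minimax suboptimality gap up to absolute constants, whenever the effective corruption level is below an absolute constant. The rate is sharp jointly in the sample size, the class size, the single-policy concentrability, the reward range, the privacy level and the corruption level. It improves both terms of the bound of Weng, He and Zhou. In particular, the limiting cost of corruption depends on neither coverage nor the reward range, and exponential dependence on the reward range can be avoided even with offline data. In the online setting we remove coverability from the corruption term for the KL-regularized objective. For the unregularized objective we obtain a bound that is linear in the reward range.

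## 1 Introduction

Preference labels used to align language models may be randomized to protect annotators and may be altered by an adversary. For general policy classes, the best guarantees we know under both kinds of noise are those of Weng et al. (2025), who sharpened Zhou et al. (2025a). Their bounds multiply a statistical error and a corruption bias by one common factor. This factor grows with the square root of a coverage coefficient and exponentially with the reward range. Their optimality statements hold only up to this factor, so they leave three questions open.

> **Q1.** Must the cost of corruption grow with coverage and with the reward range?

**Contribution 1.** It need not. With enough offline data, the gap is of the order of the effective corruption level alone. The amount of data required is polynomial in the reward range.

> **Q2.** What is the optimal offline rate when every parameter is taken into account?

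**Contribution 2.** We give an explicit rate $\Psi$, an algorithm that attains it (Theorem 4.1), and a matching lower bound (Theorem 4.2). The two bounds differ by an absolute constant. To our knowledge this characterization is new even for clean, non-private labels.

> **Q3.** Are similar gains possible online?

**Contribution 3.** They are. We improve both terms of the known bound for the KL-regularized objective (Theorem 4.4). For the unregularized objective we obtain a $T^{-1/2}$ rate with no exponential factor (Theorem 4.5).

Tables 1 and 2 compare the results, omitting absolute constants. Here $R$ is the reward range, $c$ is the privacy factor, and $L=\log(2|\Pi|/\delta)$. The effective corruption level $\bar\alpha$ is $\alpha$ if corruption comes first and $c\alpha$ if privatization comes first. The parameter $V_{\max}$ bounds implicit rewards in earlier work and is not needed here.

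**Table 1.** Offline gap against comparators with concentrability at most $C$.

| Result | Bound |
|---|---|
| Square$\chi$PO (Weng et al., 2025) | $e^{2R}\frac{V_{\max}}{R}\sqrt C\,\big(c\sqrt{L/n}+\bar\alpha\big)$, where $V_{\max}\ge R$ |
| Theorem 4.1(i) | $e^{R}\big(c\sqrt{CL/n}+\bar\alpha\big)$ |
| Theorem 4.1(ii) | $R\,(c^2C^2L/n)^{1/3}+\bar\alpha$ |
| Theorems 4.1(iii) and 4.2 | $\Psi(L)$ in (4), upper and lower bound |

**Table 2.** Online gap under coverability $C_{\mathsf{cov}}$.

| Result | Objective | Bound |
|---|---|---|
| SquareXPO (Weng et al., 2025) | $J_\beta$ | $(V_{\max}+R)e^{2R}\log T\sqrt{C_{\mathsf{cov}}}\,\big(c\sqrt{(L+\log T)/T}+\bar\alpha\big)$ |
| Theorem 4.4 | $J_\beta$ | $e^{R}\big(c\sqrt{C_{\mathsf{cov}}L/T}+\bar\alpha\big)$ |
| Theorem 4.5 | $J$ | $Rc\sqrt{C_{\mathsf{cov}}L/T}+\bar\alpha$ |

## 2 Preliminaries

We write $u_+=\max\{u,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

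### 2.1 Offline and Online Alignment

Prompts $s\sim\rho$ and responses $a$ range over finite sets whose sizes never enter our bounds. The reference policy $\pi_{\mathsf{ref}}$ has full support. The unknown reward $r^\star$ takes values in $[0,R]$, with $R\ge1$.

For a triple $x=(s,a,b)$ and a reward $r$, define
$$\Delta_r(x)=r(s,a)-r(s,b),\qquad h_r(x)=\psi(\Delta_r(x)),\qquad \psi(u)=\tanh(u/2).$$
Under the Bradley–Terry model, the clean label $y\in\{-1,1\}$ of $x$ has mean $h^\star(x):=h_{r^\star}(x)$.

Offline, the learner receives $n$ independent triples, with $a$ and $b$ drawn independently from $\pi_{\mathsf{ref}}(\cdot|s)$. Online, it chooses the two sampling policies in each of $T$ rounds. The objectives are
$$J(\pi)=\mathbb E_\pi[r^\star],\qquad J_\beta(\pi)=J(\pi)-\beta D_{\mathsf{KL}}(\pi\|\pi_{\mathsf{ref}}).$$
Coverage is measured by
$$\mathcal C^\pi_\mu=\mathbb E_\pi\Big[\frac{\pi(a|s)}{\mu(a|s)}\Big],\qquad \mathcal C^\pi=\mathcal C^\pi_{\pi_{\mathsf{ref}}},\qquad C_{\mathsf{cov}}=\inf_\nu\max_{\pi\in\Pi,\,s,\,a}\frac{\rho(s)\pi(a|s)}{\nu(s,a)},$$
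where $\nu$ ranges over probability distributions on prompt–response pairs.

**Assumption 2.1 (Realizability).** The learner knows a finite class $\mathcal R$ of $[0,R]$-valued rewards that contains $r^\star$ up to a prompt-dependent shift.

Such shifts affect neither labels nor gaps, so we take $r^\star\in\mathcal R$.

**Remark 2.2 (Policy classes).** Weng et al. (2025) assume that a finite class $\Pi$ contains the maximizer $\pi^\star_\beta$ of a regularized objective. Online, this objective is $J_\beta$, and we set $\phi(u)=\log u$. Offline, it is $J_\beta(\pi)-\frac\beta2(\mathcal C^\pi-1)$, and we set $\phi(u)=u+\log u$.

By the first-order conditions, $\pi$ maximizes the objective for a reward $r$ exactly when $\pi$ is positive and $r=\beta\phi(\pi/\pi_{\mathsf{ref}})$ up to a shift. Keep the positive $\pi\in\Pi$ whose implicit reward $\beta\phi(\pi/\pi_{\mathsf{ref}})$ can be shifted into $[0,R]$, and call the shifted reward $r_\pi$. These rewards satisfy Assumption 2.1 with $|\mathcal R|\le|\Pi|$, whatever the value of $\beta$.

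Conversely, the maximizers for the rewards in any class $\mathcal R$ form a policy class that satisfies their assumptions with $V_{\max}=R$. Thus both our upper and our lower bounds apply in their setting.

### 2.2 Privacy and Robustness in Alignment

Randomized response with parameter $\epsilon\in(0,\infty]$ flips a label with probability $1/(1+e^\epsilon)$. Put $c=(e^\epsilon+1)/(e^\epsilon-1)$, with $c=1$ for $\epsilon=\infty$.

Huber corruption replaces a label, on an independent event of probability $\alpha$, by a draw from a bad distribution. This distribution may depend on $r^\star$, on the current triple and on past observations.

**Definition 2.3 (CTL and LTC).** Under CTL the clean label is corrupted and then privatized, and $\bar\alpha:=\alpha$. Under LTC the order is reversed, and $\bar\alpha:=c\alpha$. The observed label is denoted by $z$.

Let $\mathsf b\in[-1,1]$ be the mean of the bad distribution. In either order, the conditional mean of $cz$ is $(1-\alpha)h^\star(x)+\bar\alpha\mathsf b$. Hence
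$$\big|\mathbb E[cz\mid x,\text{past}]-h^\star(x)\big|\le\eta:=2\bar\alpha.\tag{1}$$
Offline, (1) still holds after conditioning on all $n$ triples.

We assume $\bar\alpha\le1/40$ throughout. For larger $\bar\alpha$, the earlier bounds are at least a constant multiple of the trivial bound $R$. Two quantities will recur:
$$\kappa=e^R+(c^2-1)e^{2R}\le c^2e^{2R},\qquad \Lambda=\log(1+e^R\bar\alpha)\le e^R\bar\alpha .$$

## 3 Uniform Convergence: Errors Above the Corruption Level

Least squares bounds the mean squared error by a statistical term plus $\eta^2$. Such a bound allows the bias to concentrate on rare responses, where a change of measure amplifies it. Following an idea of Amortila et al. (2024), we instead control the part of the error that exceeds the corruption level.

In this section $\mathcal H$ is a finite class of $(-1,1)$-valued functions containing $h^\star$, and $L=\log(2|\mathcal H|/\delta)$.

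### 3.1 Log Loss under CTL and LTC

Let $P_m(z)=(1+mz/c)/2$ be the law of a privatized label whose clean mean is $m$. Given numbers $g,h\in(-1,1)$ and a tolerance $\theta\ge0$, move each number toward the other by $\min\{\theta,|g-h|/2\}$. Call the results $g_\theta$ and $h_\theta$, and define
$$\ell_\theta(g,h;z)=\log\frac{P_{h_\theta}(z)}{P_{g_\theta}(z)},\qquad D_\theta(g,h)=1-\sum_z\sqrt{P_{g_\theta}(z)P_{h_\theta}(z)} .$$
For functions $g,h\in\mathcal H$, let
$$\theta(g,h)=\max\Big\{\theta\ge0:\ \sum_{i=1}^nD_\theta(g(x_i),h(x_i))\ge L\Big\},$$
with $\max\emptyset=-1$. The set is compact, because $D_\theta$ is continuous in $\theta$ and vanishes for $\theta\ge1$.

Say that $h$ *defeats* $g$ if $\theta(g,h)\ge0$ and $\sum_i\ell_{\theta(g,h)}(g(x_i),h(x_i);z_i)\ge0$. Our estimator is
$$\hat h\in\operatorname*{argmin}_{g\in\mathcal H}\ \max\{\theta(g,h):h\text{ defeats }g\}.\tag{2}$$
It uses neither $\alpha$ nor the order of the two noise steps.

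**Lemma 3.1.** For i.i.d. triples under CTL or LTC, with probability at least $1-\delta$,
$$\mathbb E_x\big[D_\eta(\hat h(x),h^\star(x))\big]\le4L/n .$$

The next lemma converts this into bounds on preferences and on rewards.

**Lemma 3.2.** Let $u,v\in[-R,R]$, $m\ge0$ and $D=D_\eta(\psi(u),\psi(v))$. Then
$$\big(|\psi(u)-\psi(v)|-2\eta\big)_+^2\le10c^2D,\qquad \big(|u-v|-16\Lambda-m\big)_+^2\le40\kappa e^{-m/2}D .$$

**Implications.** Take $\mathcal H=\{h_r:r\in\mathcal R\}$ and write $\hat h=h_{\hat r}$. Define
$$\mathcal E_{\mathsf{pref}}=\mathbb E_x\big(|h_{\hat r}-h^\star|-2\eta\big)_+^2,\qquad \mathcal E_{\mathsf{rew}}(M)=\mathbb E_x\big(|\Delta_{\hat r}-\Delta_{r^\star}|-M\big)_+^2 .$$
With probability at least $1-\delta$, for all $m\ge0$,
$$\mathcal E_{\mathsf{pref}}\le\frac{40c^2L}{n},\qquad \mathcal E_{\mathsf{rew}}(16\Lambda+m)\le\frac{160\kappa e^{-m/2}L}{n}.\tag{3}$$

### 3.2 Sequential Prediction under CTL and LTC

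Let $\mathrm{soft}(u)=\operatorname{sign}(u)(|u|-\eta)_+$, and start from weights $W_1(h)=1/|\mathcal H|$. For each $x$, the map
$$m\mapsto\sum_hW_t(h)\,\mathrm{soft}(h(x)-m)$$
is continuous and nonincreasing. It is nonnegative at $-1$ and nonpositive at $1$. Let $\hat h_t(x)$ be the midpoint of its zero set in $[-1,1]$. After observing $(x_t,z_t)$, set
$$W_{t+1}(h)=W_t(h)(1+X_t(h)),\qquad X_t(h)=\frac{\mathrm{soft}\big(h(x_t)-\hat h_t(x_t)\big)\big(cz_t-\hat h_t(x_t)\big)}{16c^2}.$$

**Lemma 3.3.** Let $\mathsf{err}_t(x)=(|\hat h_t(x)-h^\star(x)|-\eta)_+$, and let $\mathcal F_t$ be the history through round $t$. For adaptively sampled triples satisfying (1), with probability at least $1-\delta$,
$$\sum_{t=1}^T\mathbb E\big[\mathsf{err}_t(x_t)^2\mid\mathcal F_{t-1}\big]\le32c^2L .$$

## 4 Private and Robust Alignment: Improved Rates

### 4.1 Offline Setting

A $\chi^2$-regularized policy has a density ratio that grows linearly with the estimated reward. We insert a flat stretch into this growth. The flat stretch keeps the policy from relying on the size of large reward gaps, which preference labels reveal poorly.

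> **Algorithm 1.**
> **Input:** offline data, class $\mathcal R$, privacy parameter $\epsilon$, confidence $\delta$, parameters $M,N>0$.
> 1. Compute $\hat r$ by (2).
> 2. Set $\omega=\min\{1,M\}$ and $f(v)=\min\{v_+,\omega\}+(v-\omega-2M)_+$.
> 3. Output $\hat\pi(a|s)=\pi_{\mathsf{ref}}(a|s)\,\frac N\omega\,f\big(\hat r(s,a)-\lambda(s)\big)$, where $\lambda(s)$ normalizes $\hat\pi(\cdot|s)$.

The normalizer exists by the intermediate value theorem. To state the rate, put
$$S=\sqrt{\frac{\kappa CL}{n}},\qquad Q=\min\Big\{1,\Big(\frac{c^2C^2L}{n}\Big)^{1/3}\Big\},$$
$$\Psi(L)=\min\Big\{R,\ \ \bar\alpha+Q\log\Big(1+\frac SQ\Big)+\min\big\{\Lambda,\ Q(\Lambda+\Lambda^{1/3})\big\}\Big\}.\tag{4}$$

**Theorem 4.1.** Let Assumption 2.1 hold, let $C\ge1$, and let $L=\log(2|\mathcal R|/\delta)$. Under CTL or LTC, with probability at least $1-\delta$, Algorithm 1 satisfies the following for every $\pi^\star$ with $\mathcal C^{\pi^\star}\le C$.

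(i) If $M=4\log(1+S)$ and $N=C$, then $J(\pi^\star)-J(\hat\pi)\lesssim\log(1+S)+\Lambda$.

(ii) If $M=2R$ and $N=C/Q$, then $J(\pi^\star)-J(\hat\pi)\lesssim\bar\alpha+RQ$.

(iii) For the choice of $M$ and $N$ in Appendix C.1, $J(\pi^\star)-J(\hat\pi)\lesssim\Psi(L)$.

The choices in (i) and (ii) do not use $\bar\alpha$. The choice in (iii) does, as does the tuned $\beta$ in the analysis of Weng et al. (2025).

**Theorem 4.2.** Fix $R\ge1$, $C\ge2$, integers $n,d\ge1$, $\epsilon\in(0,\infty]$, $\bar\alpha\le1/40$, and either order. There exist $\rho$, $\pi_{\mathsf{ref}}$ and a class with $|\mathcal R|=2^d$ such that the following holds. For every algorithm there are $r^\star\in\mathcal R$, an oblivious adversary and a policy $\pi^\star$ with $\mathcal C^{\pi^\star}\le C$ for which, with probability at least $1/7$,
$$J(\pi^\star)-J(\hat\pi)\gtrsim\Psi(d).$$

Changing $L$ by a constant factor changes $\Psi(L)$ by at most a constant factor. The two theorems therefore identify the minimax rate at constant confidence.

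**Remark 4.3 (Regimes).** The quantity $S$ reflects comparisons between a rare good response and a typical one. These are relatively frequent, but their labels are nearly deterministic. The quantity $Q$ reflects comparisons between two rare good responses, which are scarce but informative.

- Without corruption, the rate for large $n$ is $S$. This is $e^{R/2}\sqrt{CL/n}$ without privacy, and of order $ce^R\sqrt{CL/n}$ for $\epsilon\le1$. The worst-case price of strong privacy is thus $ce^{R/2}$.
- Suppose $0<e^R\bar\alpha\le1$ and $C\ge\kappa/c^2$. The rate stays at order $e^R\bar\alpha$ throughout $\kappa CL/\Lambda^2\le n\le c^2C^2L/\Lambda^2$. It then falls like $n^{-1/3}$ until it reaches $\bar\alpha$.

The output of Algorithm 1 need not lie in $\Pi$. Appendix D attains the bound $S+\Lambda$ with a member of $\Pi$.

### 4.2 Online Setting

Define the sampling policy
$$\mu_\Pi(a|s)=\frac{\max_{\pi\in\Pi}\pi(a|s)}{Z(s)},\qquad Z(s)=\sum_a\max_{\pi\in\Pi}\pi(a|s).$$
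For every distribution $\nu$, the sum $\sum_{s,a}\max_\pi\rho(s)\pi(a|s)$ is at most $\max_{\pi,s,a}\rho(s)\pi(a|s)/\nu(s,a)$. Hence
$$\mathcal C^\pi_{\mu_\Pi}\le\mathbb E_\rho Z(s)\le C_{\mathsf{cov}}\qquad\text{for all }\pi\in\Pi.\tag{5}$$

**Theorem 4.4.** Suppose that $\Pi$ contains the maximizer $\pi^\star_\beta$ of $J_\beta$. Draw both responses from $\mu_\Pi$ for $T$ rounds. Apply (2) to the class of Remark 2.2, and output the $\hat\pi\in\Pi$ with $r_{\hat\pi}=\hat r$. Under CTL or LTC, with probability at least $1-\delta$,
$$J_\beta(\pi^\star_\beta)-J_\beta(\hat\pi)\lesssim\log\Big(1+\sqrt{\frac{\kappa C_{\mathsf{cov}}\log(2|\Pi|/\delta)}{T}}\Big)+\Lambda .$$

This procedure does not use $\bar\alpha$. Appendix D shows that $\kappa$ and $\Lambda$ cannot be removed for the objective $J_\beta$. For $J$, adaptive sampling removes both.

> **Algorithm 2.**
> **Input:** class $\mathcal R$, privacy parameter $\epsilon$, level $\eta=2\bar\alpha$, a sampling policy $\mu$ with full support.
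> For $t=1,\dots,T$:
> 1. Set $\tilde h_t=\mathrm{soft}(\hat h_t)$, with $\hat h_t$ from Section 3.2.
> 2. Choose $p_t(\cdot|s)$ so that $\mathbb E_{b\sim p_t(\cdot|s)}\tilde h_t(s,a,b)\le0$ for all $s,a$.
> 3. At $s_t\sim\rho$, draw $a_t\sim(\mu+p_t)/2$ and $b_t\sim p_t$ independently. Observe $z_t$ and update the weights.
>
> **Output:** $\hat\pi=\frac1T\sum_tp_t$.

Each $h_r$ is antisymmetric in $(a,b)$, so $\hat h_t$ and $\tilde h_t$ are as well. The policy $p_t$ therefore exists by the minimax theorem.

**Theorem 4.5.** Let Assumption 2.1 hold. Under CTL or LTC, with probability at least $1-\delta$, Algorithm 2 satisfies, for all policies $\pi^\star$,
$$J(\pi^\star)-J(\hat\pi)\le28\bar\alpha+392\,Rc\sqrt{\frac{\mathcal C^{\pi^\star}_\mu\log(2|\mathcal R|/\delta)}{T}} .$$
For $\mu=\mu_\Pi$ and $\pi^\star\in\Pi$, the coefficient $\mathcal C^{\pi^\star}_\mu$ is at most $C_{\mathsf{cov}}$.

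## 5 Conclusion

We determined the offline minimax rate for private and robust alignment and improved the online guarantees. Three limitations remain. Our procedures enumerate the class, so the results concern sample complexity and not computation. We have not proved that the online bounds are optimal in $C_{\mathsf{cov}}$. Finally, we do not treat adversaries that choose which labels to corrupt.

## A Detailed Related Work

**Private and robust alignment.** Chowdhury et al. (2024) and Zhou et al. (2025b) treat linear rewards. Zhou et al. (2025a) and Weng et al. (2025) treat general classes, building on $\chi$PO (Huang et al., 2024) and, online, on XPO (Xie et al., 2024). Zhou and Zhang (2024) established the separation between $\alpha$ and $c\alpha$ for bandits.

Wu et al. (2025) obtain fast rates for the KL-regularized objective without corruption, together with a lower bound by Assouad's method. Their upper bounds use other complexity measures and deteriorate as the regularization weakens, so they are not comparable with ours.

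**Robust estimation.** Amortila et al. (2024) showed that ignoring small disagreements prevents covariate shift from amplifying uniform misspecification. They also adapt to an unknown level, and they apply the method to reinforcement learning under concentrability and coverability. The first bound in (3) is essentially a guarantee of their type. We need the Hellinger form in Lemma 3.1 to obtain the sharp $\kappa$. Estimator (2) combines least favorable pairs (Huber, 1965) with selection by tests (Birgé, 2006). Section 3.2 is an instance of defensive forecasting (Vovk et al., 2005).

**Policy design and the reward range.** Huang et al. (2025) use the $\chi^2$-regularized policy without a flat stretch. Sriraman and Block (2026) study win rates under a pairwise error measure and use an $\mathcal E_M$-divergence penalty, to which our flat stretch is closely related.

Chen et al. (2025) first avoided exponential dependence on $R$ in online RLHF. With clean labels and $d$-dimensional linear rewards, their gap is $\tilde O(R^4\sqrt{d\log|\mathcal R|/T})$. They also give an extension under an eluder-type condition. The policy $p_t$ in Algorithm 2 is a von Neumann winner (Dudík et al., 2015). Reductions from dueling bandits to online regression appear in Saha and Krishnamurthy (2022).

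## B Missing Proofs for Section 3

### B.1 Detailed Proof of Lemma 3.1

We first show that, for numbers $g,h$ and a label $z$ with $|\mathbb E[cz]-h|\le\theta$,
$$\mathbb E\,e^{-\ell_\theta(g,h;z)/2}\le1-D_\theta(g,h).\tag{6}$$
If $|g-h|\le2\theta$, both sides equal $1$. If $g>h+2\theta$, then $\sqrt{P_{g_\theta}(z)/P_{h_\theta}(z)}$ is increasing in $z$, and $\mathbb E[cz]\le h+\theta=h_\theta$. The expectation is therefore at most its value under $P_{h_\theta}$, which is $1-D_\theta(g,h)$. The remaining case is symmetric.

Condition on the triples, which fixes all the numbers $\theta(g,h)$. Call $g\in\mathcal H$ *far* if $\theta:=\theta(g,h^\star)\ge\eta$. For a far $g$, Markov's inequality and repeated use of (1) and (6) give
$$\mathbb P\Big(\sum_i\ell_\theta(g(x_i),h^\star(x_i);z_i)\le0\Big)\le\prod_i\big(1-D_\theta(g(x_i),h^\star(x_i))\big)\le e^{-L}.$$
The function $\theta(\cdot,\cdot)$ is symmetric and $\ell_\theta$ is antisymmetric. So, with probability at least $1-\delta/2$, $h^\star$ defeats every far $g$ and no far $g$ defeats $h^\star$.

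On this event, the criterion in (2) is less than $\eta$ at $h^\star$ and at least $\eta$ at every far $g$. Hence $\hat h$ is not far, which implies
$$\sum_iD_\eta(\hat h(x_i),h^\star(x_i))<L .$$

It remains to pass to the population. For a fixed $g$, the variables $Y_i=D_\eta(g(x_i),h^\star(x_i))$ are i.i.d. in $[0,1]$, so $\mathbb Ee^{-Y_i}\le1-\mathbb EY_1/2\le e^{-\mathbb EY_1/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $g$ satisfies $\frac n2\mathbb EY_1\le\sum_iY_i+L$. Taking $g=\hat h$ proves the lemma. ∎

### B.2 Detailed Proof of Lemma 3.2

For $-R\le v\le u\le R$, let
$$I(v,u)=\arcsin\frac{\psi(u)}c-\arcsin\frac{\psi(v)}c=\int_v^u\iota(w)\,dw,$$
where
$$\iota(w)=\frac1{2\sqrt{(c^2-1)\cosh^4(w/2)+\cosh^2(w/2)}} .$$
Since $P_m(1)=\sin^2\big(\frac\pi4+\frac12\arcsin\frac mc\big)$, we have $D_0(\psi(u),\psi(v))=1-\cos(I(v,u)/2)$. As $I(v,u)\in[0,\pi]$, it follows that
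$$I(v,u)^2/10\le D_0(\psi(u),\psi(v))\le I(v,u)^2/8.\tag{7}$$
The bounds $e^{|w|}/4\le\cosh^2(w/2)\le e^{|w|}$ give, for $|w|\le R$,
$$\frac{e^{(R-|w|)/2}}{2\sqrt\kappa}\le\iota(w)\le\frac{2e^{R-|w|}}{\sqrt\kappa}.\tag{8}$$

Assume $v\le u$. Choose $v\le v'\le u'\le u$ so that $\psi(v')$ and $\psi(u')$ are the points obtained with tolerance $\eta$. Put $I=I(v',u')$ and $t=u'-v'$. By (7), $I^2\le10D$.

Since $\arcsin$ has slope at least one, $cI\ge(\psi(u)-\psi(v)-2\eta)_+$. This gives the first claim.

For the second claim, note that
$$\eta\ge\psi(u)-\psi(u')=\frac{\sinh((u-u')/2)}{\cosh(u/2)\cosh(u'/2)}\ge e^{-R}\sinh\frac{u-u'}2 .$$
Thus $u-u'\le2\log(1+2e^R\eta)\le8\Lambda$. The same holds for $v'-v$, so $t\ge u-v-16\Lambda$.

For $w\in[v',u']$ we have $R-|w|\ge\min\{w-v',u'-w\}$. Integrating the lower bound in (8) gives
$$I\ge\frac{2(e^{t/4}-1)}{\sqrt\kappa}\ge\frac{e^{m/4}(t-m)_+}{2\sqrt\kappa}.$$
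Hence $(t-m)_+^2\le4\kappa e^{-m/2}I^2\le40\kappa e^{-m/2}D$. ∎

### B.3 Detailed Proof of Lemma 3.3

We have $|X_t(h)|\le1/4$, and $\sum_hW_t(h)X_t(h)=0$ by the choice of $\hat h_t$. The weights therefore remain a probability vector. Writing $X_t=X_t(h^\star)$, we get $\prod_t(1+X_t)\le|\mathcal H|$.

By (1) and $|cz_t-\hat h_t(x_t)|\le2c$,
$$\mathbb E[X_t\mid\mathcal F_{t-1},x_t]\ge\frac{\mathsf{err}_t(x_t)^2}{16c^2},\qquad X_t^2\le\frac{\mathsf{err}_t(x_t)^2}{64c^2}.$$
Let $E_t=\mathbb E[\mathsf{err}_t(x_t)^2\mid\mathcal F_{t-1}]$. The inequality $(1+X_t)^{-1}\le1-X_t+2X_t^2$ gives
$$\mathbb E[(1+X_t)^{-1}\mid\mathcal F_{t-1}]\le e^{-E_t/(32c^2)}.$$
So $\prod_te^{E_t/(32c^2)}(1+X_t)^{-1}$ has mean at most one. By Markov's inequality, $\sum_tE_t\le32c^2\log(|\mathcal H|/\delta)$ with probability at least $1-\delta$. ∎

## C Missing Proofs for Section 4

We first pass from reward differences to rewards. Let $\xi=r^\star-\hat r$ and fix $M'\ge0$. For each prompt $s$, choose a response $b_s$ that minimizes the mean square, under $\pi_{\mathsf{ref}}(\cdot|s)$, of
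$$\zeta(s,a)=\big(|\xi(s,a)-\xi(s,b_s)|-M'\big)_+ .$$
The minimum over $b_s$ is at most the average over $b_s\sim\pi_{\mathsf{ref}}(\cdot|s)$. Therefore
$$\xi(s,a)-\xi(s,b)\le2M'+\zeta(s,a)+\zeta(s,b),\qquad \mathbb E_{\pi_{\mathsf{ref}}}\zeta^2\le\mathcal E_{\mathsf{rew}}(M').\tag{9}$$
By Cauchy–Schwarz, any two policies satisfy
$$\mathbb E_\pi\xi-\mathbb E_{\pi'}\xi\le2M'+\big(\sqrt{\mathcal C^\pi}+\sqrt{\mathcal C^{\pi'}}\big)\sqrt{\mathcal E_{\mathsf{rew}}(M')}.\tag{10}$$

### C.1 Detailed Proof of Theorem 4.1

The main step is a deterministic result about the policy in Algorithm 1.

**Theorem C.1 (Meta theorem).** Let $\hat r$ be any reward, let $M,N>0$, and let $\mathcal C^{\pi^\star}\le C$. For every $M'\ge M$,
$$J(\pi^\star)-J(\hat\pi)\le\frac{\omega C}N+\frac N\omega\mathcal E_{\mathsf{rew}}(M')+4M'.\tag{11}$$
Moreover,
$$J(\pi^\star)-J(\hat\pi)\le\frac{17MC}N+\frac N\omega\mathcal E_{\mathsf{rew}}(M)+10\eta+40\max\{1,M\}\sqrt{CN\mathcal E_{\mathsf{pref}}}.\tag{12}$$

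*Proof.* Fix a prompt and drop it from the notation. In this proof, $\mathbb E$ averages over independent responses from $\pi_{\mathsf{ref}}$. Put
$$v=\hat r-\lambda,\qquad u=f(v),\qquad g=v_+-u=\min\{(v-\omega)_+,2M\}.$$
The density ratios are $w=\pi^\star/\pi_{\mathsf{ref}}$ and $\hat w=Nu/\omega$. Let $C_s=\mathbb Ew^2$ and $\hat C_s=\mathbb E\hat w^2$. Define the remainder
$$\varrho(a,b)=r^\star(a)-r^\star(b)-\big(u(a)-u(b)\big)-\zeta(a)-\zeta(b).$$
We always have $v(a)\le u(a)+g(a)$. If $\hat\pi(b)>0$, then $v(b)>0$, so $v(b)=u(b)+g(b)$. For such $b$, (9) gives
$$\varrho(a,b)\le2M'+g(a)-g(b)\le4M'.\tag{13}$$

*Step 1: a coupling.* Let $U_1=\{v>\omega\}$ and $U_2=\{v>\omega+2M\}$. Then $\hat w\ge N$ on $U_1$, and $\hat w\le N$ outside $U_2$. We cancel the mass that the two policies share on $U_1$ and couple the rest independently:
$$\nu=\min\{\pi^\star,\hat\pi\}\mathbf 1_{U_1},\qquad k=1-\sum_a\nu(a),\qquad \Gamma(a,b)=\frac{(\pi^\star-\nu)(a)\,(\hat\pi-\nu)(b)}k .$$
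If $k=0$, set $\Gamma=0$. The measure $\Gamma$ has total mass at most one, and its marginals are $\pi^\star-\nu$ and $\hat\pi-\nu$. The gap at this prompt therefore equals $\sum_{a,b}\Gamma(a,b)(r^\star(a)-r^\star(b))$, which is at most
$$\mathbb E[(w-\hat w)u]+\mathbb E[(w+\hat w)\zeta]+\sum\Gamma\varrho .$$
Since $u=\omega\hat w/N$, the first term is at most $\frac\omega{2N}(C_s-\hat C_s)$. By AM–GM, the second is at most $\frac\omega{2N}(C_s+\hat C_s)+\frac N\omega\mathbb E\zeta^2$. The gap at this prompt is thus at most
$$\frac{\omega C_s}N+\frac N\omega\mathbb E\zeta^2+\sum\Gamma\varrho.\tag{14}$$
Using (13) and averaging over prompts proves (11).

*Step 2: a finer bound on the remainder.* Take $M'=M$, and let $\mathsf{err}=(|h_{\hat r}-h^\star|-2\eta)_+$. We claim that
$$\sum\Gamma\varrho\le\frac{16MC_s}N+10\eta+40\max\{1,M\}\sqrt{C_sN\,\mathbb E\,\mathsf{err}^2}.\tag{15}$$
If $C_s>N/4$, this follows from (13).

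Suppose $C_s\le N/4$. Since $\pi_{\mathsf{ref}}(U_1)\le1/N$, Cauchy–Schwarz gives $\pi^\star(U_1)\le\sqrt{C_s/N}\le1/2$. Hence $k\ge1/2$ and $\Gamma(a,b)\le2\pi^\star(a)\hat\pi(b)$. We split the support of $\Gamma$ into three parts.

(a) *Pairs with $a\in U_1$.* Their mass is at most $\mathbb E(w-N)_+\le C_s/(4N)$. By (13), they contribute at most $MC_s/N$.

(b) *Pairs with $a\notin U_1$ and $b\in U_2$.* Here $g(a)=0$ and $g(b)=2M$, so $\varrho\le0$ by (13).

(c) *Pairs with $a\notin U_1$ and $b\notin U_2$.* Here $\varrho\le2M$. The number $t=u(a)-u(b)$ lies in $[-1,1]$ and satisfies
$$\hat r(a)-\hat r(b)\le t,\qquad r^\star(a)-r^\star(b)\ge t+\varrho .$$
Suppose $\varrho>0$. Since $\psi'\ge1/5$ on $[-2,2]$,
$$\tfrac15\min\{\varrho,1\}\le\psi(t+\varrho)-\psi(t)\le h^\star-h_{\hat r}\le2\eta+\mathsf{err}.$$
If $\varrho\le1$, this gives $\varrho\le10\eta+5\,\mathsf{err}$. If $\varrho>1$, then $\eta\le1/20$ forces $\mathsf{err}\ge1/10$, so $\varrho\le2M\le20M\,\mathsf{err}$. In all cases,
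$$\varrho\le10\eta+20\max\{1,M\}\,\mathsf{err}.$$
Finally, $\mathbb E[\hat w^2\mathbf 1_{U_2^c}]\le N$. By Cauchy–Schwarz, the sum of $\Gamma\cdot\mathsf{err}$ over these pairs is at most $2\sqrt{C_sN\,\mathbb E\,\mathsf{err}^2}$.

Adding the three parts proves (15). Insert (15) into (14), use $\omega\le M$, and average over prompts with Cauchy–Schwarz. This gives (12). ∎

*Proof of Theorem 4.1.* We work on the event (3). The gap never exceeds $R$.

For (i), apply (11) with $M'=16\Lambda+M$. We have $e^{-M/2}=(1+S)^{-2}$ and $\omega\ge S/(1+S)$. The middle term is therefore at most $160S/(1+S)\le160\log(1+S)$. The other two terms sum to at most $5M'$.

For (ii), the case $Q=1$ is trivial. If $Q<1$, apply (12), using $\mathcal E_{\mathsf{rew}}(2R)=0$ and $CN\mathcal E_{\mathsf{pref}}\le40Q^2$.

For (iii), if $Q=1$, the choice in (i) suffices. Let $Q<1$. For $M=16\Lambda+m>0$ and $N=C/q$, where $m\ge0$ and $q>0$, (12) and (3) give
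$$J(\pi^\star)-J(\hat\pi)\lesssim\bar\alpha+Mq+\frac{S^2e^{-m/2}}{q\min\{1,M\}}+\max\{1,M\}\sqrt{\frac{Q^3}q}.\tag{16}$$
Write $B=\min\{\Lambda,Q(\Lambda+\Lambda^{1/3})\}$ for the last term in (4). There are three cases.

1. *$S\ge Q$ or $\Lambda\ge1$.* Take $q=Q$ and $m=4\log(1+S/Q)$. Then $M\ge1$ and $S^2e^{-m/2}\le Q^2$, so (16) is $O(\bar\alpha+MQ)$. This suffices because $Q\Lambda\le B$.

2. *$S<Q$, $\Lambda<1$ and $\Lambda\le Q\Lambda^{1/3}$.* Here $B=\Lambda$ and $S\le2Q\log(1+S/Q)$. The choice in (i) suffices.

3. *$S<Q$ and $Q\Lambda^{1/3}<\Lambda<1$.* Take $m=0$ and $q=(S+Q\Lambda^{1/3})/\Lambda$. The last three terms of (16) are at most $16(S+Q\Lambda^{1/3})$, $S$ and $16Q\Lambda^{1/3}$, respectively. This suffices because $Q\Lambda^{1/3}\le B$ and $S\le2Q\log(1+S/Q)$. ∎

### C.2 Detailed Proof of Theorem 4.2

Define $S$ and $Q$ with $L=d$. Call a pair $(q_0,t)\in(0,1]\times(0,R]$ *admissible* if both of the following hold:

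- (A) $t\le2\bar\alpha$, or $q_0^3\min\{1,t\}^2\le Q^3$.
- (B) $t\le\Lambda$, or $q_0(e^t-1)\le S$.

We show by Assouad's method that every admissible pair gives the lower bound $q_0t/64$.

*Instance.* Put $q=q_0/8$ and $p=2q/C$. Prompts $1,\dots,d$ each have mass $q/d$. One further prompt carries the remaining mass and has zero rewards. The responses $a_+,a_-,a_0$ have reference probabilities $p,p,1-2p$. For $\sigma\in\{+,-\}^d$, set
$$r_\sigma(j,a_{\sigma_j})=R,\qquad r_\sigma(j,a_{-\sigma_j})=R-t,\qquad r_\sigma(j,a_0)=0 .$$
The comparator plays $a_{\sigma_j}$ at prompt $j$ and follows $\pi_{\mathsf{ref}}$ at the extra prompt. Thus $\mathcal C^{\pi^\star}\le1+q/p\le C$. The gap of $\hat\pi$ is at least $qtY$, where
$$Y=\frac1d\sum_j\big(1-\hat\pi(a_{\sigma_j}|j)\big)\in[0,1].$$

*Adversary.* Consider a triple at prompt $j$, with clean means $h_\pm$ under $\sigma_j=\pm$. If $0<|h_+-h_-|\le2\bar\alpha$, use the bad means
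$$\mathsf b_\pm=\mp\frac{(1-\alpha)(h_+-h_-)}{2\bar\alpha}\in[-1,1].$$
The two observed laws then coincide, and we call the triple *erased*. Otherwise, let the bad distribution equal the distribution it replaces, so that the observed laws are $P_{h_\pm}$.

*Information.* Fix two sign vectors that differ only at $j$. Let $H$ be one minus the Hellinger affinity between their single-sample laws. Only two kinds of triples at prompt $j$ contribute to $H$.

Comparisons of $a_+$ with $a_-$ have conditional probability $2p^2$. Their means differ by $2\psi(t)\le t$, so they are erased if $t\le2\bar\alpha$. In any case, (7) gives
$$D_0(h_+,h_-)\le\tfrac18\big(2\arcsin(\psi(t)/c)\big)^2\le2\min\{1,t\}^2/c^2 .$$
Their contribution to $nH$ is thus at most $16q^3\min\{1,t\}^2/Q^3$, and it is zero if they are erased. By (A), it is at most $1/32$.

Comparisons of $a_\pm$ with $a_0$ have conditional probability at most $4p$. Since $\psi'(u)\le2e^{-u}$, their means differ by at most $2e^{-R}(e^t-1)$. They are therefore erased if $t\le\Lambda$. In any case, (7) and (8) give $D_0(h_+,h_-)\le(e^t-1)^2/(2\kappa)$. Their contribution to $nH$ is thus at most $4q^2(e^t-1)^2/S^2$, and it is zero if they are erased. By (B), it is at most $1/16$.

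It follows that $nH\le1/8$. The two $n$-sample laws have affinity at least $7/8$, and hence total variation distance at most $1/2$. Since $\hat\pi(a_+|j)+\hat\pi(a_-|j)\le1$,
$$\mathbb E_+[1-\hat\pi(a_+|j)]+\mathbb E_-[1-\hat\pi(a_-|j)]\ge\tfrac12 .$$
Averaging over $j$ and $\sigma$ yields a $\sigma$ with $\mathbb EY\ge1/4$. For this $\sigma$ we have $\mathbb P(Y\ge1/8)\ge1/7$. On that event the gap is at least $q_0t/64$.

*Choice of the pair.* Our standing assumptions give $\bar\alpha\le\Lambda\le R$. The following pairs are admissible, the first and third being omitted if $\bar\alpha=0$.

1. The pair $(1,\bar\alpha)$ has $q_0t=\bar\alpha$.

2. The pair $\big(Q,\min\{R,\log(1+S/Q)\}\big)$ has $q_0t\ge\frac12\min\{R,Q\log(1+S/Q)\}$. This is clear if $Q=1$. If $Q<1$, then $S\le e^RQ^{3/2}/\sqrt C\le e^RQ$, so $\log(1+S/Q)\le2R$ and the claim follows.

3. The pair $\big(\min\{1,Q\min\{1,\Lambda\}^{-2/3}\},\Lambda\big)$ has $q_0t=\min\{\Lambda,Q\max\{\Lambda,\Lambda^{1/3}\}\}$.

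The largest of these products is at least $\Psi(d)/6$. ∎

### C.3 Detailed Proof of Theorem 4.4

The triples are i.i.d., so (3) and (10) hold with $\mu_\Pi$ in place of $\pi_{\mathsf{ref}}$ and $T$ in place of $n$. By Remark 2.2, $\hat\pi$ maximizes the KL-regularized objective for $\hat r$. Hence
$$J_\beta(\pi^\star_\beta)-J_\beta(\hat\pi)\le\mathbb E_{\pi^\star_\beta}\xi-\mathbb E_{\hat\pi}\xi .$$
Let $S'=\sqrt{\kappa C_{\mathsf{cov}}L/T}$ and $M'=16\Lambda+4\log(1+S')$. By (10), (5) and (3), the right side is at most
$$2M'+2\sqrt{160}\,\frac{S'}{1+S'}\lesssim\Lambda+\log(1+S').\qquad∎$$

### C.4 Detailed Proof of Theorem 4.5

Fix a round and a prompt, and drop both from the notation. Let $\mathsf{err}$ be the error in Lemma 3.3, which is symmetric in $(a,b)$. The map $\mathrm{soft}$ is nondecreasing and 1-Lipschitz, and it moves each point by at most $\eta$. Therefore
$$|\tilde h-h^\star|\le2\eta+\mathsf{err},\qquad\text{and}\qquad \tilde h\ge(h^\star-2\eta)_+-\mathsf{err}\ \text{ wherever }h^\star\ge0.\tag{17}$$

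*Step 1: responses drawn from $p$ have similar rewards.* Fix a total order on responses that is consistent with $r^\star$. Draw $b_1,b_2,b_3$ independently from $p$, and sort them as $b_{(1)}\succeq b_{(2)}\succeq b_{(3)}$.

The definition of $p$ gives $\mathbb E\,\tilde h(\max\{b_1,b_2\},b_3)\le0$. Sum this over the three choices of the response in the second argument:
$$\mathbb E\big[\tilde h(b_{(2)},b_{(1)})+\tilde h(b_{(1)},b_{(2)})+\tilde h(b_{(1)},b_{(3)})\big]\le0 .$$
The first two terms cancel by antisymmetry. Since $|h^\star(b_1,b_2)|\le h^\star(b_{(1)},b_{(3)})$, the second part of (17) gives
$$\mathbb E_{p\otimes p}\big(|h^\star|-2\eta\big)_+\le\mathbb E\,\mathsf{err}(b_{(1)},b_{(3)})\le3\,\mathbb E_{p\otimes p}\mathsf{err}.\tag{18}$$

*Step 2: comparison with $\pi^\star$.* For real $u,v$ we have $|\psi(u+v)-\psi(u)|\le2\psi(|v|/2)\le2\psi(|v|)$. Hence
$$h^\star(a,b)\le h^\star(a,b')+2|h^\star(b',b)| .$$
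Average over $b'\sim p$, and use the definition of $p$ with the first part of (17). This gives
$$h^\star(a,b)-6\eta\le\mathbb E_{b'}\mathsf{err}(a,b')+2\,\mathbb E_{b'}\big(|h^\star(b',b)|-2\eta\big)_+ .$$
The right side is nonnegative, so (18) yields
$$\mathbb E_{\pi^\star\otimes p}(h^\star-6\eta)_+\le\mathbb E_{\pi^\star\otimes p}\mathsf{err}+6\,\mathbb E_{p\otimes p}\mathsf{err}.\tag{19}$$

*Step 3: conversion to rewards.* Every $u\le R$ satisfies
$$u\le14\eta+7R\,(\psi(u)-6\eta)_+.\tag{20}$$
This is trivial for $u\le0$. For $u\in[0,1]$, it follows from $\psi(u)\ge0.46u$. For $u>1$, it follows from $\psi(u)-6\eta\ge0.16>1/7$.

Now let $E_t=\mathbb E[\mathsf{err}_t(x_t)^2\mid\mathcal F_{t-1}]$, and average over prompts. By Cauchy–Schwarz and the sampling rule, the two expectations on the right of (19) are at most $\sqrt{2\mathcal C_\mu^{\pi^\star}E_t}$ and $\sqrt{2E_t}$. Since $\mathcal C_\mu^{\pi^\star}\ge1$, (19) and (20) give
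$$J(\pi^\star)-J(p_t)\le14\eta+49R\sqrt{2\mathcal C_\mu^{\pi^\star}E_t}.$$
Averaging over $t$, and applying Jensen's inequality and Lemma 3.3, completes the proof. ∎

## D Further Discussions

**Offline output in $\Pi$.** The earlier offline bound can also be improved in its original form, with a tuned $\beta$ and an output in the class.

**Proposition D.1.** Let $\beta=S/C$, and suppose that $\Pi$ contains the maximizer of the offline objective in Remark 2.2. Let $\hat\pi\in\Pi$ satisfy $r_{\hat\pi}=\hat r$. On the event (3), every $\pi^\star$ with $\mathcal C^{\pi^\star}\le C$ satisfies $J(\pi^\star)-J(\hat\pi)\lesssim S+\Lambda$.

*Proof.* The policy $\hat\pi$ maximizes that objective for $\hat r$. Since $0\le D_{\mathsf{KL}}(\pi\|\pi_{\mathsf{ref}})\le\mathcal C^\pi-1$,
$$\mathbb E_{\pi^\star}\hat r-\mathbb E_{\hat\pi}\hat r\le\tfrac32\beta C-\tfrac12\beta\,\mathcal C^{\hat\pi}.$$
Add (10) with $M'=16\Lambda$ and apply AM–GM. The gap is then at most
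$$2\beta C+\mathcal E_{\mathsf{rew}}(16\Lambda)/\beta+32\Lambda\le162S+32\Lambda.\qquad∎$$

**Exponential factors for the regularized objective.** The next result shows that Theorem 4.5 has no analogue for $J_\beta$ that holds for all $\beta$.

**Proposition D.2.** Let $d,T\ge1$ be integers, and put
$$t=\max\Big\{\Lambda,\ \min\big\{R,\log\big(1+\tfrac12\sqrt{\kappa d/T}\big)\big\}\Big\}.$$
For every $0<\beta\le t/32$, there is a realizable class with $|\Pi|=2^d$ and $C_{\mathsf{cov}}\le2$ with the following property. Every online learner has, on some instance, $J_\beta(\pi^\star_\beta)-J_\beta(\hat\pi)\ge t/32$ with probability at least $1/7$.

*Proof.* Take $d$ equally likely prompts and responses $\{0,1\}$. For $\sigma\in\{-1,1\}^d$, set
$$r_\sigma(j,0)=0,\qquad r_\sigma(j,1)=R-\frac t2+\frac{\sigma_jt}2,\qquad \frac{\pi_{\mathsf{ref}}(1|j)}{\pi_{\mathsf{ref}}(0|j)}=e^{-(R-t/2)/\beta}.$$
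Let $\Pi$ consist of the corresponding maximizers. There are only two responses, so $C_{\mathsf{cov}}\le2$.

Up to an additive constant, the objective at prompt $j$ equals $\sigma_jt\,\pi(1|j)/2$ plus $\beta$ times the entropy of $\pi(\cdot|j)$. The gap is therefore at least $tY/2-\beta\log2$. Here $Y$ is the average mass that $\hat\pi$ places on response $0$ when $\sigma_j=1$ and on response $1$ when $\sigma_j=-1$.

Use the adversary of Appendix C.2. The answer to any query can be simulated from the label of the pair $(1,0)$, so we may treat the data as i.i.d. If $t=\Lambda$, this pair is erased. Otherwise, neighboring sign vectors satisfy
$$TH\le\frac{T(e^t-1)^2}{2\kappa d}\le\frac18 .$$
As in Appendix C.2, some $\sigma$ has $\mathbb P(Y\ge1/8)\ge1/7$. On that event the gap is at least $t/16-\beta\log2\ge t/32$. ∎
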